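# Bayesian Optimal Stopping Need Never Be Switched Off: Sharp Regret and Epoch Bounds for BO-BOS

Claude

*Autonomous unpublished manuscript*

## Abstract

The BO-BOS algorithm of Dai et al. (2019) selects hyperparameters with GP-UCB and cuts training runs short with Bayesian optimal stopping (BOS). Its regret bound charges a constant for every stopped run, its convergence theorem requires stopping to be switched off eventually, and neither result shows that any epoch is saved. We remove this charge, along with the smoothness and monotonicity assumptions.

We then find a sharp threshold in the cost assigned to a wrong stop. Above it, BO-BOS obeys the information-gain bound of GP-UCB with full training, independently of its safeguard parameter and of the kernel at earlier epochs. Below it, this is false.

Finally, we prove that for every Gaussian prior only polylogarithmically many runs with gap above the noise level come close to the incumbent. In that regime, the cost of a full run can enter the epoch complexity additively instead of multiplying the number of iterations. Examples show that these bounds are tight up to logarithmic factors.

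## 1. Introduction

When Bayesian optimization (BO) tunes an iteratively trained model, one evaluation is a run of $N$ epochs. A poor run can often be recognized long before it ends. Dai, Yu, Low and Jaillet (2019) turned this observation into BO-BOS, which combines GP-UCB (Srinivas et al., 2010) with a sequential test of whether the current run will beat the incumbent.

For bounded, monotone and smooth objectives, their main theorem bounds the simple regret after $T$ iterations, with high probability, by

$$\mathbb E[S_T]\le \kappa\sqrt{\frac{C_1\beta_T\gamma_T}{T}}+\frac1T\sum_{t=1}^T\eta_t+\frac{\tau_T}{T}\,Nb\sqrt{\log\frac{da}{\delta'}} . \tag{1}$$

Here $\kappa\ge1$ is a safeguard parameter, $\gamma_T$ is the information gain over hyperparameters *and* epochs, $\eta_t$ bounds the probability of a wrong stop, and $\tau_T$ counts the stopped runs. The constants $a,b$ come from the smoothness assumption. To obtain convergence, they make the cost $K_{1,t}$ of a wrong stop infinite after finitely many iterations.

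The bound (1) is thus weaker than that of GP-UCB, and it deteriorates whenever the algorithm stops a run. We ask what early stopping really costs and what it provably saves. Our contributions are the following.

- The third term of (1) can be deleted for every stopping rule. If BOS uses the GP posterior, the second term can be deleted too, even with constant $K_{1,t}$ (Theorem 1).
- If $K_{1,t}$ grows at a specified polynomial rate, then $\kappa$ disappears and $\gamma_T$ is replaced by the information gain at the last epoch alone, at every noise level (Theorem 2).
- Among runs whose gap exceeds $\varepsilon$ and the noise level, only $O(\beta_T\log(\beta_1/\varepsilon))$ beat or nearly tie the incumbent, whatever the kernel (Theorem 3). This gives a gap-dependent bound on the number of epochs (Theorem 4).
- The growth exponent of $K_{1,t}$ and the order of this count are optimal, and the saving can be a factor $N$ (Theorem 5).

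We know of no earlier improvement of (1). The closest cost guarantees concern other algorithms. Multi-fidelity variants of GP-UCB confine most expensive queries to a near-optimal region (Kandasamy et al., 2016; 2017; Lu et al., 2026). In their bounds the top-fidelity cost still multiplies the information gain of that region, whereas our count involves no information gain. Mikkola et al. (2023) obtain a no-harm guarantee by adding a safeguard to multi-fidelity BO. Successive halving has gap-dependent epoch bounds for a fixed pool of candidates (Jamieson & Talwalkar, 2016; Hennig et al., 2026).

Without early stopping, Iwazaki (2025a) and Zheng (2026) sharpen GP-UCB's rate for smooth kernels by localizing the information gain. We do not improve GP-UCB's own rate, but Theorem 2(b) is local in the same sense.

Three devices in our proofs are borrowed. We count suboptimal queries as in Cai et al. (2021), treat the noise variance as a free parameter as in Iwazaki (2025b), and use a log-determinant of the posterior covariance as in Hamidi & Bayati (2021). The new steps show that a reliable stop must reduce the variance of the *final* value, and that GP-UCB cannot often approach its incumbent without clearly beating it.

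## 2. Background and Problem Formulation

### 2.1. Gaussian Process Model and Regret

Let $\mathcal X$ be a finite set of hyperparameter settings, with $|\mathcal X|,N\ge2$, and let $\mathcal D=\mathcal X\times\{1,\dots,N\}$. The performance of $\mathbf x$ after $n$ epochs is $f([\mathbf x,n])$. Run $t$ trains $\mathbf x_t$ for $n_t$ epochs and observes $y_{t,n}=f([\mathbf x_t,n])+\epsilon_{t,n}$ for $n\le n_t$. It is *completed* if $n_t=N$ and *stopped* otherwise.

**Assumption 1.** The function $f$ is a Gaussian process (GP) on $\mathcal D$ with known mean and known kernel $k$, where $k(\mathbf z,\mathbf z)\le1$. The $\epsilon_{t,n}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$, with $\sigma\ge0$.

This assumption is in force throughout. Write

$$g(\mathbf x)=f([\mathbf x,N]),\qquad f^*=\max_{\mathbf x}g(\mathbf x),\qquad G_t=g(\mathbf x_t),\qquad \Delta_t=f^*-G_t .$$

With $\mathbf z_t=[\mathbf x_t,n_t]$ and $f_t^*=\max_{i\le t}f(\mathbf z_i)$, the simple regret is $S_T=f^*-f_T^*$. For monotone learning curves this is the quantity in (1). Otherwise it can be negative, which means that some checkpoint already beats every fully trained model. We set $S_0=\infty$.

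Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after run $t$. For $\sigma>0$, put $C_1=8/\log(1+\sigma^{-2})$, and let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}[k(\mathbf z_i,\mathbf z_j)])$ over sequences of $T$ points of $\mathcal D$. For $\mathcal A\subseteq\mathcal X$ and $\lambda>0$, the *last-epoch information gain* is

$$\Gamma_m(\mathcal A,\lambda)=\max_{\mathbf x_1,\dots,\mathbf x_m\in\mathcal A}\tfrac12\log\det\Big(I+\lambda^{-1}\big[k([\mathbf x_i,N],[\mathbf x_j,N])\big]_{i,j}\Big),\qquad \Gamma_0=0 .$$

The quantity $\Gamma_T(\mathcal X,\sigma^2)\le\gamma_T$ governs GP-UCB with full training. Finally, $Q(u)=\Pr(\mathcal N(0,1)>u)$.

### 2.2. Bayesian Optimal Stopping

After each epoch, BOS holds a belief $p$ that $G_t$ exceeds a threshold $h_t$. It compares three losses:

- $K_{1,t}p$ for rejecting the run (decision $d_1$);
- $K_2(1-p)$ for accepting it;
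- a continuation loss, which is at least $c_{d_0}>0$.

We use only two consequences, and both survive approximate backward induction:

$$d_1\ \Longrightarrow\ p\le\frac{K_2}{K_{1,t}+K_2},\qquad\quad K_{1,t}\,p<\min\{c_{d_0},K_2(1-p)\}\ \Longrightarrow\ d_1 . \tag{2}$$

The *joint belief* computes $p$ from the prior and all observations so far. The *local belief* uses the prior and the current run only.

## 3. The BO-BOS Algorithm

Fix $\delta\in(0,1)$ and $\kappa\in[1,\infty]$. Let $\beta_t=2\log(|\mathcal D|t^2\pi^2/(6\delta))$ and $\xi_t=\sigma\sqrt{\beta_t}$. Iteration $t$ has three steps.

1. Choose $\mathbf x_t$ to maximize $\mu_{t-1}([\mathbf x,N])+\sqrt{\beta_t}\,\sigma_{t-1}([\mathbf x,N])$, breaking ties in a fixed order.
2. Set $h_t=\max_{i<t}y_{i,n_i}-\xi_t$, with $h_1=-\infty$.
3. Train $\mathbf x_t$. If $t\ge2$, stop at the first epoch $n<N$ at which both conditions hold:
   - **C1:** BOS outputs $d_1$.
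   - **C2:** $\sigma_{t-1}([\mathbf x_t,n])\ge\sigma_{t-1}([\mathbf x_t,N])/\kappa$.

Two details differ from Dai et al. (2019), both because $n_t$ depends on the observations. The GP is conditioned on every observed epoch, so that it is the true posterior, and $\xi_t$ allows for a union bound over epochs.

A *general rule* replaces C1 by any test based on past observations and independent randomness. This covers their separate learning-curve model and their initial training phase. For any rule, $\eta_t=\Pr(n_t<N,\ G_t>h_t)$ denotes the probability of a wrong stop.

## 4. Theoretical Analysis

The results below hold on a confidence event $\mathcal E$ with $\Pr(\mathcal E)\ge1-2\delta$, defined in Appendix A. Let $m_t'$ and $s_t'$ be the posterior mean and standard deviation of $G_t$ when run $t$ ends. We begin with arbitrary BOS parameters.

**Theorem 1.** *Let $\sigma>0$ and $\kappa<\infty$, and use any general rule. Let $W_T$ count the stopped runs $t\le T$ with $\min\{G_t,m_t'\}>h_t$. On $\mathcal E$, for all $T\ge 1$,*

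$$S_T\le\kappa\sqrt{\frac{C_1\beta_T\gamma_T}{T-W_T}},\qquad\quad \min\{S_T,1\}\le\kappa\sqrt{\frac{C_1\beta_T\gamma_T}{T}}+\frac{W_T}{T}.$$

*Moreover, $\mathbb E[W_T]\le\sum_{t\le T}\eta_t$. For the joint belief with $K_{1,t}\ge K_2$, we have $W_T=0$.*

The objective in (1) lies in $[0,1]$, where truncation at 1 has no effect. Taking expectations on $\mathcal E$ therefore gives (1) without its third term. With the joint belief, a constant $K_{1,t}$ already gives no regret.

Improving the first term requires more cautious stops. For $\alpha\ge1$, let $\mathcal R_\alpha$ be the event that every stopped run satisfies

$$m_t'+\sqrt{\alpha\beta_t}\,s_t'\le h_t . \tag{3}$$

For any $\alpha>0$, define

$$K_t(\alpha)=\frac{K_2}{Q(\sqrt{\alpha\beta_t})}=\widetilde\Theta\big((|\mathcal D|t^2/\delta)^\alpha\big).$$

**Proposition 1.**

*(a) For the joint belief with $K_{1,t}\ge K_t(\alpha)$, the event $\mathcal R_\alpha$ always holds.*

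*(b) For any general rule, $\Pr(\mathcal R_\alpha)\ge1-\sum_t\eta_t/Q(\sqrt{\alpha\beta_t})$.*

*(c) For the local belief with $K_{1,t}\ge e^{\beta_t/2}K_t(\alpha)$, we have $\Pr(\mathcal R_\alpha)\ge1-\delta$.*

Thus polynomially growing costs, or polynomially small error probabilities, suffice for the next theorem. It allows $\kappa=\infty$, which removes C2 from the algorithm.

**Theorem 2.** *Let $\alpha\ge1$ and $\kappa\in[1,\infty]$. On $\mathcal E\cap\mathcal R_\alpha$, the following hold for all $T\ge1$ and all $\lambda>0$ with $\lambda\ge\sigma^2$.*

*(a) The simple regret satisfies*

$$S_T\le\sqrt{\frac{8(1+\lambda)\,\beta_T\,\Gamma_T(\mathcal X,\lambda)}{T}} .$$

*(b) Let $\alpha>1$ and $c_\alpha=(\frac{\alpha+1}{\alpha-1})^2$. If $S_{T-1}\ge0$, then for every $\mathcal A\subseteq\mathcal X$ and $\varepsilon>0$, the number $m$ of runs $t\le T$ with $\mathbf x_t\in\mathcal A$ and $\Delta_t\ge\varepsilon$ satisfies*

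$$m\le2c_\alpha\Big(1+\frac{4\lambda\beta_T}{\varepsilon^2}\Big)\Gamma_m(\mathcal A,\lambda). \tag{4}$$

*In particular, $S_T\le4\sqrt{c_\alpha\lambda\beta_T\Gamma_T(\mathcal X,\lambda)/T}$ whenever $T\ge4c_\alpha\Gamma_T(\mathcal X,\lambda)$.*

Part (a) is the standard bound for GP-UCB with full training, up to a constant. It contains none of $\kappa$, $\eta_t$ and $\tau_T$, and it depends on $N$ only through the logarithm in $\beta_T$.

For example, suppose that $g$ has a Matérn kernel of smoothness $\nu>1/2$ on $\mathcal X\subset[0,1]^d$. Then $\Gamma_m(\mathcal X,\lambda)=\widetilde O((m/\lambda)^{d/(2\nu+d)})$ (Vakili et al., 2021; Iwazaki, 2025a). Optimizing $\lambda$ in part (b) gives

$$S_T=\widetilde O\big((\sigma^2/T)^{\nu/(2\nu+d)}+T^{-\nu/d}\big),$$

whatever the kernel is at earlier epochs.

We turn to the savings. A run is hard to reject when it nearly ties the incumbent, even if both are far from optimal. For $\alpha>1$, put $\omega=(1-\alpha^{-1/2})/4$, and call run $t$ a *contender* if

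$$G_t\ge h_t-\omega\Delta_t/\beta_t .$$

Every run that beats the threshold is a contender.

**Theorem 3.** *Let $\alpha>1$. There is an event $\mathcal E'$ with $\Pr(\mathcal E')\ge1-\delta$ such that the following holds on $\mathcal E\cap\mathcal E'\cap\mathcal R_\alpha$. For all $T\ge 1$ and $\varepsilon\in(0,1]$, the number of contenders $t\le T$ with $\Delta_t\ge\max\{\varepsilon,16\sigma\beta_T^{3/2}\}$ is at most*

$$L_T(\varepsilon)=64\,\beta_T\log\big(6\sqrt{\beta_1}/\varepsilon\big).$$

To convert this count into epochs, we measure how quickly a curve reveals its final value. With standard deviations taken under the prior, define

$$\rho_n=\sigma+\max_{\mathbf x}\operatorname{sd}\big(g(\mathbf x)-f([\mathbf x,n])\big),\qquad \bar n(w)=\min\big(\{n<N:\rho_n\le w\}\cup\{N\}\big).$$

When $\kappa=\infty$, the standard deviation in $\rho_n$ may instead be that of $g(\mathbf x)$ given the first $n$ observations of one run at $\mathbf x$. This version credits extrapolation of the curve.

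**Theorem 4.** *Let $\alpha>1$ and $\kappa\in[2,\infty]$. Use the joint belief with $K_{1,t}=K_t(\alpha)$, or the local belief with $K_{1,t}=e^{\beta_t/2}K_t(\alpha)$. There is $c_0>0$, depending only on $\alpha$ and $K_2/c_{d_0}$, such that with probability at least $1-5\delta$, for all $T\ge 1$ and $\varepsilon\in(0,1]$,*

$$\sum_{t\le T:\,\Delta_t\ge\varepsilon}n_t\ \le\ N L_T(\varepsilon)+\sum_{t\le T:\,\Delta_t\ge\varepsilon}\bar n\big(c_0\Delta_t/\beta_T^{3/2}\big). \tag{5}$$

*On the same event, whenever $S_T\ge\varepsilon$,*

$$\sum_{t\le T}n_t\ \le\ NL_T(\varepsilon)+\sum_{j\ge0}H_j\,\bar n\big(c_0\varepsilon_j/\beta_T^{3/2}\big). \tag{6}$$

*Here $\varepsilon_j=2^j\varepsilon$, and $H_j$ is the largest $m$ satisfying (4) with accuracy $\varepsilon_j$, parameter $\lambda=\max\{\sigma^2,\varepsilon_j^2/(4\beta_T)\}$ and set $\mathcal A=\{\mathbf x:\varepsilon_j\le f^*-g(\mathbf x)<2\varepsilon_j\}$. We put $H_j=0$ if this set is empty.*

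Apart from $L_T(\varepsilon)$ exceptions, each run is therefore charged according to its gap from the unknown optimum, although BOS compares it only with the incumbent. The algorithm does not need to know $\varepsilon$.

In the Matérn example with $\sigma=0$ and exponentially decaying $\rho_n$, regret $\varepsilon$ is reached in $\widetilde O(N+\varepsilon^{-d/\nu})$ epochs. The corresponding bound with full training is $\widetilde O(N\varepsilon^{-d/\nu})$. We claim no saving for gaps below $\sigma\beta_T^{3/2}/c_0$, where $\bar n=N$.

Our last theorem shows what cannot be improved. It uses the joint belief, with $K_2$ and $c_{d_0}$ fixed.

**Theorem 5.**

*(a) Fix $0<\alpha<1$, $N$ and $\kappa<\infty$, and let $\sigma=(1-\sqrt\alpha)/8$. There are $T\ge N\kappa^2\sigma^2/4$ and, for each $\delta$, a prior with $|\mathcal X|=3$ such that any choice $K_{1,t}\le K_t(\alpha)$ gives*

$$S_T\ge\sigma\sqrt{\beta_T}\ge\tfrac12\sigma^2\kappa\sqrt{N\beta_T/T}$$

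*with probability tending to 1 as $\delta\to0$. These priors have $\Gamma_T(\mathcal X,\sigma^2)\le\log(1+T/\sigma^2)$ and $\gamma_T\le N\log(1+T/\sigma^2)$.*

*(b) There is a sequence of noise-free instances, with $\beta_T\to\infty$ and $\varepsilon\to0$, on which the algorithm of Theorem 4 has $\Omega(L_T(\varepsilon))$ contenders of gap at least $\varepsilon$, with probability tending to 1.*

*(c) Let $\sigma=0$, $1\le n_*<N$, $|\mathcal X|=M\to\infty$, $\delta=1/M$ and $\varepsilon=M^{-3}$. There is a prior on which the algorithm of Theorem 4 reaches regret below $\varepsilon$ within $n_*M+O(N\log^2(MN))$ epochs, with probability $1-o(1)$. With probability at least $\frac12-o(1)$, any algorithm needs $\max\{N,n_*M/2\}$ epochs, and any algorithm that completes its runs needs $NM/2$.*

By part (a), the conclusion of Theorem 2(a) fails for every $\alpha<1$ once $N\kappa^2$ is large. The threshold is therefore exactly $\alpha=1$. Below it, Theorem 1 is tight up to a logarithmic factor.

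## 5. Conclusion

Under a Gaussian prior, BO-BOS converges without ever disabling early stopping. With a polynomially growing cost for wrong stops, it matches the information-gain bound of GP-UCB per iteration and can use fewer epochs by a factor of order $N$. Our arguments use the joint Gaussianity of the learning curves. Extending them to non-Gaussian or misspecified priors remains open.

## References

- Cai, X., Gomes, S., and Scarlett, J. Lenient regret and good-action identification in Gaussian process bandits. arXiv:2102.05793, 2021.
- Dai, Z., Yu, H., Low, B. K. H., and Jaillet, P. Bayesian optimization meets Bayesian optimal stopping. ICML, 2019.
- Hamidi, N. and Bayati, M. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.
- Hennig, L., Brandt, J., Fehring, L., Hammer, B., Lindauer, M., and Wever, M. Provably reduced sample cost in prior-guided hyperparameter optimization. arXiv:2606.04866, 2026.
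- Iwazaki, S. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393, 2025a.
- Iwazaki, S. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025b.
- Jamieson, K. and Talwalkar, A. Non-stochastic best arm identification and hyperparameter optimization. AISTATS, 2016.
- Kandasamy, K., Dasarathy, G., Oliva, J., Schneider, J., and Póczos, B. Multi-fidelity Gaussian process bandit optimisation. arXiv:1603.06288, 2016.
- Kandasamy, K., Dasarathy, G., Schneider, J., and Póczos, B. Multi-fidelity Bayesian optimisation with continuous approximations. ICML, 2017.
- Lu, M., Aguilar Escamilla, J. E., Wang, H., and Lin, Y. A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization. arXiv:2611.32092, 2026.
- Mikkola, P., Martinelli, J., Filstroff, L., and Kaski, S. Multi-fidelity Bayesian optimization with unreliable information sources. AISTATS, 2023.
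- Rényi, A. Théorie des éléments saillants d'une suite d'observations. Colloquium on Combinatorial Methods in Probability Theory, Aarhus, 1962.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
- Vakili, S., Khezeli, K., and Picheny, V. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
- Zheng, Y. Posterior-width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358, 2026.

## A. Confidence Bounds and Proof of Proposition 1

Let $\mathcal F_0$ contain the independent randomness of the rule. Define $y_{t,n}$ for all $n\le N$, whether or not it is observed, and let $\mathcal F_{t,n}$ be generated by $\mathcal F_{t-1}$ and $y_{t,1},\dots,y_{t,n}$. Then $n_t$ is a stopping time of this filtration, and $\mathcal F_t=\mathcal F_{t,n_t}$ is the information after run $t$.

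Given any of these $\sigma$-fields, $f$ is Gaussian with the usual posterior for the realized design. In particular, posterior covariances decrease in the positive semidefinite order as observations are added.

Let $\mathcal N(m_{t,n},s_{t,n}^2)$ be the law of $G_t$ given $\mathcal F_{t,n}$. We write $m_t,s_t$ for the values at $n=0$. The values at $n=n_t$ are $m_t',s_t'$. Always $s_t\le1$, and a completed run has $s_t'\le\sigma$.

**Lemma 1.** *Let $\mathcal E$ be the event that, for all $t\ge 1$, $\mathbf x\in\mathcal X$ and $1\le n\le N$,*

- *(E1)* $\ |g(\mathbf x)-\mu_{t-1}([\mathbf x,N])|\le\sqrt{\beta_t}\,\sigma_{t-1}([\mathbf x,N])$;
- *(E2)* $\ m_t-m_{t,n}\le\sqrt{\beta_t(s_t^2-s_{t,n}^2)}$;
- *(E3)* $\ |G_t-m_{t,n}|\le\sqrt{\beta_t}\,s_{t,n}$;
- *(E4)* $\ |\epsilon_{t,n}|\le\xi_t$.

*Then $\Pr(\mathcal E)\ge1-2\delta$.*

*Proof.* Given $\mathcal F_{t-1}$, each inequality bounds a centered Gaussian by $\sqrt{\beta_t}$ times its standard deviation. For (E2), the variance is $s_t^2-s_{t,n}^2$ by the law of total variance. Since $Q(u)\le\frac12e^{-u^2/2}$ and $\sum_te^{-\beta_t/2}=\delta/|\mathcal D|$, the failure probability is at most $\delta(|\mathcal X|+\frac52N)/(|\mathcal X|N)\le2\delta$. ∎

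Put $U_t=m_t+\sqrt{\beta_t}s_t$. On $\mathcal E$, the choice of $\mathbf x_t$ together with (E1) and (E4) gives

$$f^*\le U_t,\qquad \Delta_t\le2\sqrt{\beta_t}\,s_t,\qquad S_{t-1}\le f^*-h_t\le S_{t-1}+2\xi_t\quad(t\ge2). \tag{7}$$

The first two inequalities also hold for $t=1$.

**Proof of Proposition 1.** Let $q_t=\mathbb 1_{n_t<N}\Pr(G_t>h_t\mid\mathcal F_t)$. A stopped run that violates (3) has $q_t>Q(\sqrt{\alpha\beta_t})$. For the joint belief, (2) gives $q_t\le K_2/K_{1,t}$, which proves (a). In general $\mathbb E[q_t]=\eta_t$, so Markov's inequality and a union bound prove (b).

For (c), fix $t,\mathbf x,n$. Let $\mathcal N(\tilde m,\tilde s^2)$ be the law of $g(\mathbf x)$ given $(f([\mathbf x,i])+\epsilon_{t,i})_{i\le n}$, and put $r=K_2/K_{1,t}$. By (2), a wrong stop of run $t$ at $[\mathbf x,n]$ implies

$$g(\mathbf x)>h_t\ge\tilde m+Q^{-1}(r)\,\tilde s .$$

The inequality between the outer terms has probability at most $r$. A union bound gives $\eta_t\le|\mathcal D|r$, so the sum in (b) is at most $|\mathcal D|\sum_te^{-\beta_t/2}=\delta$. ∎

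## B. Proof of Theorems 1 and 2

### B.1. Proof of Theorem 1

Work on $\mathcal E$ and assume $S_T>0$, as the bounds are otherwise trivial. We claim that $S_T\le2\sqrt{\beta_t}s_t$ for every run $t\le T$ not counted by $W_T$. There are three cases, each using (7).

- If the run is completed, then $S_T\le\Delta_t\le2\sqrt{\beta_t}s_t$.
- If it is stopped with $G_t\le h_t$, then $S_T\le f^*-h_t\le\Delta_t\le2\sqrt{\beta_t}s_t$.
- If it is stopped with $m_t'\le h_t$, then $S_T\le U_t-m_t'\le2\sqrt{\beta_t}s_t$ by (E2).

By C2, and because $\kappa\ge1$, every run has $s_t\le\kappa\sigma_{t-1}(\mathbf z_t)$. Srinivas et al. (2010, Lemma 5.3 and the proof of Lemma 5.4) show that $4\sum_{t\le T}\sigma_{t-1}^2(\mathbf z_t)\le C_1\gamma_T$ for any sequence, when the posterior uses one observation at each earlier $\mathbf z_i$. Our additional observations only reduce the left side. Hence

$$(T-W_T)S_T^2\le\kappa^2C_1\beta_T\gamma_T .$$

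The first run is completed, so $W_T<T$ and the first bound follows. The second follows from $T\min\{S_T,1\}\le(T-W_T)S_T+W_T$.

Every run counted by $W_T$ is a wrong stop, so $\mathbb E[W_T]\le\sum_{t\le T}\eta_t$. For the joint belief with $K_{1,t}\ge K_2$, a stop requires $p\le\frac12$, and thus $m_t'\le h_t$. ∎

### B.2. Variance Reduction at a Reliable Stop

Define $v_t=s_t^2$ for a completed run and $v_t=s_t^2-s_t'^2$ for a stopped run. A run starts with its upper confidence bound above $f^*$. Under (3), it stops with a wider bound below the incumbent. The next lemma shows that this cannot happen unless the run is informative.

**Lemma 2.** *On $\mathcal E\cap\mathcal R_\alpha$ with $\alpha\ge1$, every stopped run satisfies:*

1. *$h_t-G_t\ge(\sqrt\alpha-1)\sqrt{\beta_t}\,s_t'\ge0$, and hence $\Delta_t\ge S_{t-1}$;*
2. *$S_{t-1}\le2\sqrt{\beta_tv_t}$;*
3. *$v_t\ge s_t^2/c_\alpha$, provided $\alpha>1$ and $S_{t-1}\ge0$.*

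*Proof.* The first claim follows from (3), (E3) and (7). Next,

$$S_{t-1}\overset{(i)}{\le}U_t-h_t\overset{(ii)}{\le}m_t-m_t'+\sqrt{\beta_t}\,(s_t-\sqrt\alpha\,s_t')\overset{(iii)}{\le}\sqrt{\beta_t}\,\big(\sqrt{v_t}+s_t-\sqrt\alpha\,s_t'\big), \tag{8}$$

where (i) uses (7), (ii) uses (3), and (iii) uses (E2). The second claim follows because $s_t-s_t'\le\sqrt{v_t}$.

For the third, assume $s_t>0$ and let $r=s_t'/s_t$. Then (8) gives $\sqrt\alpha\,r-1\le\sqrt{1-r^2}$. If the left side is positive, squaring yields $r\le2\sqrt\alpha/(1+\alpha)$. Otherwise $r\le1/\sqrt\alpha$, which implies the same bound. Thus $1-r^2\ge1/c_\alpha$. ∎

### B.3. A Potential Lemma at the Last Epoch

A stopped run never observes $g$ directly, so the usual information-gain identity does not apply. The following lemma is deterministic, and its index set may therefore depend on the data and on $f$.

**Lemma 3.** *Let $\lambda>0$ with $\lambda\ge\sigma^2$. For any runs $t_1<\dots<t_m$ whose inputs lie in $\mathcal A$,*

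$$\sum_{j=1}^m\frac{v_{t_j}}{\lambda+s_{t_j}^2}\le2\Gamma_m(\mathcal A,\lambda).$$

*Proof.* For a covariance kernel $\Sigma$ on $\mathcal X$, put

$$V_j(\Sigma)=\det\big(I+\lambda^{-1}[\Sigma(\mathbf x_{t_i},\mathbf x_{t_l})]_{i,l\ge j}\big),\qquad V_{m+1}=1 .$$

Each $V_j$ is monotone in $\Sigma$, and $V_j\ge V_{j+1}$. Let $\Sigma_j$ and $\Sigma_j'$ be the posterior kernels of $g$ before and after run $t=t_j$, so that $\Sigma_j\succeq\Sigma_j'\succeq\Sigma_{j+1}$. We claim that

$$\frac{V_j(\Sigma_j)}{V_{j+1}(\Sigma_j')}\ge\frac{\lambda+s_t^2}{\lambda+s_t^2-v_t}. \tag{9}$$

Suppose the run is stopped. Let $P\succeq P'\succ0$ be the matrices inside $V_j(\Sigma_j)$ and $V_j(\Sigma_j')$. Every eigenvalue of $P'^{-1/2}PP'^{-1/2}$ is at least 1. The largest is at least the Rayleigh quotient $P_{11}/P_{11}'=(\lambda+s_t^2)/(\lambda+s_t'^2)$. Hence $\det P/\det P'$ is at least this quotient, and (9) follows from $V_j(\Sigma_j')\ge V_{j+1}(\Sigma_j')$.

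Suppose the run is completed. Taking a Schur complement gives $V_j(\Sigma_j)=(1+s_t^2/\lambda)V_{j+1}(\Sigma^+)$, where

$$\Sigma^+=\Sigma_j-\frac{\Sigma_j(\cdot,\mathbf x_t)\Sigma_j(\mathbf x_t,\cdot)}{\lambda+s_t^2}.$$

The run observes $G_t$ with noise variance $\sigma^2\le\lambda$, so $\Sigma_j'\preceq\Sigma^+$. This proves (9) again.

The logarithm of the right side of (9) is at least $v_t/(\lambda+s_t^2)$. Since $V_{j+1}(\Sigma_j')\ge V_{j+1}(\Sigma_{j+1})$, the logarithms of the left sides sum to at most $\log V_1(\Sigma_1)\le2\Gamma_m(\mathcal A,\lambda)$. ∎

### B.4. Proof of Theorem 2

For (a), assume $S_T>0$. Every $t\le T$ satisfies $S_T^2\le4\beta_Tv_t$, by (7) for completed runs and by Lemma 2 for stopped runs. Applying Lemma 3 to all runs and using $s_t\le1$ gives

$$\frac{TS_T^2}{4\beta_T(1+\lambda)}\le2\Gamma_T(\mathcal X,\lambda).$$

For (b), each counted run has $s_t^2\ge\varepsilon^2/(4\beta_T)$ by (7). It also has $v_t\ge s_t^2/c_\alpha$, by Lemma 2 if it is stopped and by definition otherwise. Its term in Lemma 3 is therefore at least $[c_\alpha(1+4\lambda\beta_T/\varepsilon^2)]^{-1}$, which proves (4).

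If $S_T>0$, then $\Delta_t\ge S_T$ for all $t\le T$ by the first claim of Lemma 2. Taking $\mathcal A=\mathcal X$, $\varepsilon=S_T$ and $m=T$ in (4) gives the last assertion. ∎

## C. Proof of Theorems 3 and 4

### C.1. Near Ties and Clear Wins

For $t\ge2$, we have $\beta_t\ge4$. Let $u_t=U_t-h_t$, which is $\mathcal F_{t-1}$-measurable, and define

$$A_t=\{u_t>0,\ G_t\ge h_t-u_t/\beta_t\},\qquad B_t=\{u_t>0,\ G_t>h_t+u_t/\beta_t\}.$$

We first show that a run which comes near the threshold has a constant chance of clearly exceeding it.

**Lemma 4.** $\Pr(A_t\mid\mathcal F_{t-1})\le5\Pr(B_t\mid\mathcal F_{t-1})$.

*Proof.* Assume $u_t>0$ and write $\beta=\beta_t$. If $s_t=0$, then $G_t=U_t$ and $B_t$ holds. Otherwise put $z=(h_t+u_t/\beta-m_t)/s_t$. Since $\sqrt\beta-z=(1-1/\beta)u_t/s_t$, the probabilities of $A_t$ and $B_t$ are $Q(z-\ell)$ and $Q(z)$, where

$$\ell=\frac{2u_t}{\beta s_t}=\frac{2(\sqrt\beta-z)}{\beta-1}.$$

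If $z\le0$, then $Q(z)\ge\frac12$ and we are done.

If $z>0$, we use that the Gaussian hazard rate $-Q'/Q$ is increasing. By the standard Mills ratio bound, its value at $z$ is at most $(z+\sqrt{z^2+4})/2\le z+1$. Hence

$$\log\frac{Q(z-\ell)}{Q(z)}\le\frac{2(\sqrt\beta-z)(z+1)}{\beta-1}\le\frac{(\sqrt\beta+1)^2}{2(\beta-1)}\le\frac32<\log5 .\qquad∎$$

The value $G_t$ need not be observed, so these events need not belong to $\mathcal F_t$. We therefore work with $a_t=\Pr(A_t\mid\mathcal F_t)$ and $b_t=\Pr(B_t\mid\mathcal F_t)$.

**Lemma 5.** *There is an event $\mathcal E'$ of probability at least $1-\delta$ on which, for all $T$,*

$$\sum_{t=2}^Ta_t\le8\sum_{t=2}^Tb_t+8\log(1/\delta).$$

*Proof.* Conditional Jensen's inequality, the inclusion $B_t\subseteq A_t$ and Lemma 4 give

$$\begin{aligned}\mathbb E[e^{a_t/8-b_t}\mid\mathcal F_{t-1}]&\le\mathbb E[e^{\mathbb 1_{A_t}/8-\mathbb 1_{B_t}}\mid\mathcal F_{t-1}]\\&\le1+\big[4(e^{1/8}-1)-(1-e^{-7/8})\big]\Pr(B_t\mid\mathcal F_{t-1})\le1 .\end{aligned}$$

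The last step holds because $4(e^{1/8}-1)<0.54$ and $1-e^{-7/8}>0.58$. Thus $\exp\sum_{t=2}^T(a_t/8-b_t)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, the probability that it ever exceeds $1/\delta$ is at most $\delta$. ∎

### C.2. Proof of Theorem 3

Put $\varepsilon'=\max\{\varepsilon,16\sigma\beta_T^{3/2}\}$. Let $T'\le T$ be the last contender with gap at least $\varepsilon'$. We may assume that it exists and that $T'\ge2$. By (7),

$$S_{T'-1}\ge\Delta_{T'}-(h_{T'}-G_{T'})-2\xi_{T'}\ge\tfrac{15}{16}\varepsilon'-\tfrac1{32}\varepsilon'\ge\varepsilon'/2 .$$

Consequently, for all $2\le t\le T'$,

$$u_t\ge f^*-h_t\ge S_{t-1}\ge\varepsilon'/2\ge8\beta_t\xi_t . \tag{10}$$

The following three steps concern these $t$.

**Step 1: every contender has $a_t\ge\frac12$.** Let $w=h_t-G_t$. By (7), $\Delta_t\le u_t+w$, so $w\le\omega(u_t+w)/\beta_t$. Since $\omega/\beta_t\le\frac12$,

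$$w\le\frac{2\omega u_t}{\beta_t}=(1-\alpha^{-1/2})\frac{u_t}{2\beta_t}.$$

If the run is completed, then $s_t'\le\sigma$. So (E3) and (10) give $m_t'\ge h_t-w-\xi_t\ge h_t-u_t/\beta_t$.

If it is stopped, Lemma 2 gives $\sqrt{\beta_t}s_t'\le w/(\sqrt\alpha-1)$. So (E3) gives

$$m_t'\ge h_t-\frac{w}{1-\alpha^{-1/2}}\ge h_t-\frac{u_t}{\beta_t}.$$

In both cases, the symmetry of the Gaussian posterior yields $a_t\ge\frac12$.

**Step 2: $b_t$ is small unless the run makes progress.** Call run $t$ an *advance* if it is completed and $G_t>h_t+u_t/(2\beta_t)$. Every other run satisfies

$$m_t'+\sqrt{\beta_t}\,s_t'\le h_t+u_t/\beta_t .$$

For a stopped run this follows from (3). For a completed run, the left side is at most $G_t+2\xi_t$, and $2\xi_t\le u_t/(4\beta_t)$ by (10). Therefore $b_t\le Q(\sqrt{\beta_t})$ for all runs other than advances, and these terms sum to at most 1.

**Step 3: there are few advances.** For an advance, (7) and (10) give

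$$S_t\le f^*-G_t\le\Big(1-\frac1{2\beta_t}\Big)(f^*-h_t)\le\Big(1-\frac1{2\beta_t}\Big)\Big(1+\frac1{4\beta_t}\Big)S_{t-1}\le e^{-1/(4\beta_T)}S_{t-1}.$$

The sequence $S_t$ is nonincreasing, with $S_1=\Delta_1\le2\sqrt{\beta_1}$ and $S_{T'-1}\ge\varepsilon/2$. Hence there are at most $1+4\beta_T\log(4\sqrt{\beta_1}/\varepsilon)$ advances up to time $T'$.

We now combine the three steps with Lemma 5, use $\log(1/\delta)\le\beta_T/2$, and add the first run. The number of contenders up to $T'$ is at most

$$1+16\Big(2+4\beta_T\log\frac{4\sqrt{\beta_1}}\varepsilon+\frac{\beta_T}2\Big)\le64\beta_T\log\frac{6\sqrt{\beta_1}}{\varepsilon}.$$

The last inequality holds because $64\log\frac32>25$ and $\beta_T\ge4$. ∎

### C.3. Proof of Theorem 4

Set

$$\zeta^2=\alpha+2+\max\{0,\log(K_2/c_{d_0})\},\qquad c_0=\frac{\omega}{2(\zeta+1)}\le\frac1{16}.$$

Let $\mathcal N(\tilde m,\tilde s^2)$ be the belief about $G_t$ after epoch $n$. For either belief and either definition of $\rho_n$, we have $\tilde s\le\rho_n$, because conditioning reduces variance.

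We need $\tilde m\le G_t+\sqrt{\beta_t}\tilde s$ for all $t,n$. For the joint belief this is (E3). For the local belief, a union bound over $t,\mathbf x,n$ shows that it fails with probability at most $\delta$. Together with $\mathcal E$, $\mathcal E'$ and $\mathcal R_\alpha$, this gives an event of probability at least $1-5\delta$.

On this event, consider a run $t\le T$ with $\Delta_t\ge\varepsilon$ and $n_t>n:=\bar n(c_0\Delta_t/\beta_T^{3/2})$. Then $n<N$, so

$$\sigma\le\rho_n\le c_0\Delta_t/\beta_T^{3/2}.$$

In particular, $\Delta_t\ge16\sigma\beta_T^{3/2}$. Suppose the run is not a contender, so that $t\ge2$. We show that C1 and C2 both hold at epoch $n$.

For C1,

$$h_t-\tilde m>\omega\Delta_t/\beta_T-\sqrt{\beta_t}\,\rho_n\ge\zeta\sqrt{\beta_t}\,\tilde s,$$

so $p\le Q(\zeta\sqrt{\beta_t})\le\frac12$. The function $Q(u)e^{u^2/2}$ is decreasing, and therefore

$$K_{1,t}\,p\le K_2\,e^{\beta_t/2}e^{-(\zeta^2-\alpha)\beta_t/2}\le e^{-1}\min\{K_2,c_{d_0}\}<\min\{c_{d_0},K_2(1-p)\}.$$

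By (2), BOS outputs $d_1$.

Condition C2 is automatic when $\kappa=\infty$. Otherwise, (7) gives $s_t\ge\Delta_t/(2\sqrt{\beta_t})\ge2\rho_n$. The posterior standard deviation of $G_t-f([\mathbf x_t,n])$ is at most its prior value. The triangle inequality then gives

$$\sigma_{t-1}([\mathbf x_t,n])\ge s_t-\rho_n\ge s_t/2\ge s_t/\kappa .$$

The run thus stops by epoch $n$, a contradiction. Every run of the kind considered is therefore among the at most $L_T(\varepsilon)$ runs counted in Theorem 3. Charging each of them $N$ epochs proves (5).

If $S_T\ge\varepsilon$, then all runs $t\le T$ have $\Delta_t\ge\varepsilon$ by Lemma 2. Grouping them by gap and applying (4) to each group proves (6), since $\bar n$ is nonincreasing. ∎

## D. Proof of Theorem 5

Throughout this appendix, $\theta=\sqrt{\beta_1}$.

### D.1. The Threshold

Let $\mathcal X=\{1,2,3\}$, with all function values independent and

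$$g(1)\sim\mathcal N(0,1),\qquad g(2)\sim\mathcal N(-(1-4\sigma)\theta,\,1),\qquad g(3)=2\sigma\theta .$$

For $n<N$, let $f([\mathbf x,n])$ have mean $-(N-n+1)\theta$, with variance 1 if $\mathbf x=2$ and variance 0 otherwise. There are $N+1$ independent random coordinates, two of them at the last epoch. Each contributes at most $\frac12\log(1+T/\sigma^2)$ to the information gain, which gives the stated bounds on $\gamma_T$ and $\Gamma_T$.

Put $R=\lfloor\sigma^2(\kappa^2-1)\rfloor+1\ge\sigma^2\kappa^2/2$ and $T=1+(N-1)R$. These do not depend on $\delta$. As $\delta\to0$, we have $\theta\to\infty$ and $\sqrt{\beta_t}=\theta+o(1)$ for $t\le T$. With probability tending to 1, all centered function values and all noise variables of the first $T$ runs are at most $\sqrt\theta$ in absolute value. We work on this event, on which the learning curves are also increasing.

The first run selects setting 1 and is completed. As long as all later runs are stopped runs of setting 2, the posterior of $g(2)$ equals its prior. The three upper confidence bounds are then

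$$\text{at most }\sigma\theta+o(\theta),\qquad 4\sigma\theta+o(\theta),\qquad 2\sigma\theta .$$

So setting 2 is selected again, and $h_t=-\sigma\theta+o(\theta)$. Since $1-5\sigma=\sqrt\alpha+3\sigma$, at every epoch $n<N$ we have

$$K_{1,t}\,p\le K_2\,\frac{Q\big((\sqrt\alpha+3\sigma)\theta+o(\theta)\big)}{Q\big(\sqrt\alpha\,\theta+o(1)\big)}\longrightarrow0 .$$

Also $p\to0$, so C1 holds by (2).

After $i$ earlier observations of $[2,n]$, its posterior variance is $(1+i/\sigma^2)^{-1}$. Thus C2 holds exactly when $i<R$. It follows that $R$ runs stop at epoch 1, the next $R$ at epoch 2, and so on through epoch $N-1$. Therefore $S_T=2\sigma\theta-o(\theta)\ge\sigma\sqrt{\beta_T}$. The second inequality in (a) follows from $T\ge N\kappa^2\sigma^2/4$. ∎

### D.2. The Number of Contenders

Let $M\to\infty$, and let $J$ be an integer with $\log M\le J\le M$. Take $N=2$, $\sigma=0$, $\delta=M^{-64}$, $T=JM$ and $\varepsilon=4^{-J-1}$. The settings are pairs $(j,i)$ with level $j\le J$ and index $i\le M$. Their first-epoch values all equal $-\theta$, and

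$$g(j,i)=4^{-j}(Z_{j,i}-\theta/2),\qquad Z_{j,i}\ \text{i.i.d. }\mathcal N(0,1).$$

With probability at least $1-JMe^{-\theta^2/32}\ge1-M^{-2}$, all $|Z_{j,i}|\le\theta/4$. On this event all values are negative, each level lies strictly above the preceding one, and the levels $j<J$ have gaps at least $\varepsilon$.

An untried setting at level $j$ has upper confidence bound $4^{-j}(\sqrt{\beta_t}-\theta/2)>0>h_t$. The first epoch is uninformative, so (3) rules out stopping. The algorithm therefore completes all settings, level by level and in a fixed order within each level.

Every record value within a level is a contender. In an i.i.d. continuous sequence, the record indicators are independent with means $1/i$ (Rényi, 1962). By Chebyshev's inequality, the first $J-1$ levels contain at least $\frac12(J-1)\log M$ records with probability tending to 1. Since $\beta_T=\Theta(\log M)$, we have $L_T(\varepsilon)=\Theta(J\log M)$, which proves (b). ∎

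### D.3. The Number of Epochs

Let the $g(\mathbf x)$ be i.i.d. $\mathcal N(0,1)$, and set

$$f([\mathbf x,n])=\begin{cases}-M-(N-n),&n<n_*,\\ g(\mathbf x)-(N-n),&n\ge n_*.\end{cases}$$

Then $\rho_{n_*}=0$, so $\bar n\le n_*$.

Work on the event of Theorem 4 and suppose $S_T\ge\varepsilon$. By (7) and Lemma 2, each run $t\le T$ has $s_t>0$ and $s_t'<s_t$. For this prior, any reduction of the variance reveals $G_t$ exactly. So no setting is repeated, and $T\le M$. By (5), these runs and the next one use at most

$$n_*M+N(L_M(\varepsilon)+1)=n_*M+O(N\log^2(MN))$$

epochs. This proves the upper bound.

For the lower bounds, note that with probability $1-o(1)$ we have $f^*>0$ and the values $g(\mathbf x)$ are pairwise more than $\varepsilon$ apart. Regret below $\varepsilon$ then requires a completed run of the best setting.

For any algorithm, list the settings in the order in which they first reach epoch $n_*$, appending any remaining ones in a fixed order. Their values form an i.i.d. sequence, so the position of the best setting is uniform. With probability at least $\frac12$, this position exceeds $M/2$. The algorithm then spends at least $\max\{N,n_*M/2\}$ epochs, and at least $NM/2$ if it completes every run. ∎
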